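# Spurious Edges in Multi-Attribute Time Series Graphs: Optimal Embeddings and an Inverse-Square Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** One approach to the conditional independence graph (CIG) of a stationary Gaussian time series attaches delayed samples to each node and reads edges from the nonzero blocks of the resulting precision matrix. The ends of the lag window create spurious blocks. We ask how small these can be made if each node may use its own linear filters of length $N$, provided one filter is shared by all nodes. We determine the optimal worst-case order for every graph, at the population level, over series with well-conditioned spectra and geometrically decaying inverse autocovariances. It is zero for disjoint unions of cliques. For any other chordal graph it is $\exp(-\Theta(N/h))$, where $h$ measures the number of rounds of simplicial elimination. For every non-chordal graph it is $\Theta(N^{-2})$: no filters do better, even if designed for the graph, and no choice of plain delays makes it tend to zero. A single sine-folded window attains $O(N^{-2})$ on all graphs, with a dimension-free constant, while retaining the true edges.

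## 1. Introduction

The CIG of a multivariate time series records which components remain dependent once the entire trajectories of the others are known. For a stationary Gaussian series, its missing edges are the identically zero entries of the inverse power spectral density (PSD) [1]. High-dimensional estimators have therefore mostly worked in the frequency domain, as in [2].

Tugnait [3] proposed a time-domain alternative. Node $i$ receives the attributes $x_i(t),\dots,x_i(t-d)$, and a block-sparse precision matrix is fitted as in multi-attribute graphical modeling [4]. For large $d$, the zero blocks serve as a surrogate for the missing edges of the CIG. The extended version [5] adds non-convex penalties and long memory. Its Remark 2 asserts that the block of a nonadjacent pair vanishes as $d\to\infty$, and asks how large $d$ must be for the zero blocks to give the CIG.

The inverse of a finite Toeplitz matrix has boundary terms, as is well known (see, e.g., [6]). These can produce spurious blocks that do not shrink with $d$. Nothing in the multi-attribute formulation, however, requires equal lags at all nodes, or attributes that are raw samples. In this paper we ask: *which attributes make the formulation agree with the CIG, and how close can the agreement be?*

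We allow arbitrary linear filters of length $N$, with at least one filter shared by all nodes. We assume a well-conditioned PSD whose inverse has geometrically decaying coefficients. Table 1 gives the answer. It concerns population precision matrices, and we make no finite-sample claims.

**Table 1.** Smallest achievable worst-case norm of a spurious block, for a fixed graph as $N\to\infty$. The depth $h$ is defined in Sec. 2.3.

| Graph | Common delays, as in [3] | Node-dependent delays | Common filters | Node-dependent filters |
|---|---|---|---|---|
| Disjoint union of cliques | $0$ | $0$ | $0$ | $0$ |
| Other chordal | $\Theta(1)$ | $e^{-\Theta(N/h)}$ | $\Theta(N^{-2})$ | $e^{-\Theta(N/h)}$ |
| Non-chordal | $\Theta(1)$ | $\Theta(1)$ | $\Theta(N^{-2})$ | $\Theta(N^{-2})$ |

The main result is the lower bound in the bottom right entry. It rests on an inequality for four projections that need not commute (Lemma 2).

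Our constructions adapt classical ideas. Folding a window onto itself is Berg's technique in operator theory [7] and time-domain aliasing in filter banks [8]. For a single filter, the optimality of the sine window is familiar from spectral estimation [9]. Chordal graphs are those that admit elimination without fill-in [10], and triangulation also governs the sparsity of generalized inverse covariances in discrete models [11]. Our exponential estimate uses the Combes–Thomas method [12]. For functional data, basis truncation respects the graph under partial separability [13], which we do not assume. To our knowledge, the optimal rates over node-dependent attributes in Table 1 are new.

Sec. 2 gives background, Sec. 3 formulates general embeddings, and Sec. 4 describes two constructions. The results are stated and proved in Sec. 5 and illustrated in Sec. 6.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix or operator, and $\iota=\sqrt{-1}$. Projections are orthogonal. The standard basis of $\ell^2(\mathbb Z)$ is $\{e_s\}$, and $Ue_s=e_{s+1}$ is the shift. The inverse of a compression $PAP$ is taken on the range of $P$.

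## 2. Graphical Models

### 2.1. Multivariate Time Series

Let $x(t)\in\mathbb R^p$ be zero-mean, stationary and Gaussian. Its PSD $S(f)$ is the Fourier transform of $E\{x(t+\tau)x(t)^\top\}$. Write
$$K(f)=S(f)^{-1}=\sum_{\tau\in\mathbb Z}K_\tau e^{-\iota2\pi f\tau}.$$
Distinct nodes $i,j\in V=\{1,\dots,p\}$ are nonadjacent in the CIG iff $K_{ij}(f)\equiv0$ [1].

### 2.2. Multi-Attribute Models

Let $z_1,\dots,z_p$ be jointly Gaussian vectors with joint precision matrix $\Omega$. Then $z_i$ and $z_j$ are conditionally independent given the other vectors iff the block $\Omega^{(ij)}$ is zero [4].

### 2.3. Chordal Graphs and Depth

A graph $\mathcal G=(V,\mathcal E)$ is *chordal* if it has no chordless cycle of length at least four. Put $V_0=V$, and let $V_{k+1}$ consist of the nodes of $V_k$ that have two distinct nonadjacent neighbors in $V_k$. Each round thus deletes all simplicial nodes. The *depth* of $\mathcal G$ is
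$$h=\sup\{k:V_k\neq\emptyset\}.$$

We have $h=0$ iff $\mathcal G$ is a disjoint union of cliques. Nodes on a chordless cycle of length at least four are never deleted, while every nonempty chordal graph has a simplicial node [14]. Hence $h<\infty$ iff $\mathcal G$ is chordal. In that case the *level* of node $i$ is $\nu(i)=\max\{k:i\in V_k\}$. For a tree, $h$ is half the diameter, rounded down.

## 3. Multi-Attribute Formulation with General Filters

An *embedding of span $N$* is a family $F=(F_i)_{i\in V}$ of real $m_i\times N$ matrices with orthonormal rows. It defines the attributes
$$z_i(t)=F_i\,[x_i(t-1)\ \cdots\ x_i(t-N)]^\top .$$
Orthonormality is only a normalization, since the multi-attribute graph depends only on the row spaces. We call $F$ *common* if all $F_i$ are equal, and a *delay embedding* if all rows are standard basis vectors. Up to a time shift, [3] uses $F_i=I_{d+1}$.

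Regard the rows of $F_i$ as elements of $\ell^2(\mathbb Z)$ supported in $\{1,\dots,N\}$. Let $P_i$ project onto their span, and put $Q_i=I-P_i$. On $\ell^2(V\times\mathbb Z)$ define
$$\mathbf P=\bigoplus_iP_i,\qquad \mathbf Q=I-\mathbf P,\qquad \mathbf K=\sum_\tau K_\tau\otimes U^{-\tau}.$$
When $S$ and $K$ are bounded, the array $(x_i(t-s))_{i,s}$ has covariance operator $\mathbf K^{-1}$. We identify the precision matrix $\Omega$ of the attributes with an operator on the range of $\mathbf P$. Block inversion gives
$$\Omega=(\mathbf P\mathbf K^{-1}\mathbf P)^{-1}=\mathbf{PKP}-\mathbf{PKQ}(\mathbf{QKQ})^{-1}\mathbf{QKP}.\tag{1}$$
The first term on the right vanishes on every missing edge of the CIG. All spurious blocks come from the second.

## 4. Folded and Staggered Embeddings

The *folded embedding* is common and requires no knowledge of the graph. For $N=2m-1$ and $\varphi=\pi/(2m)$, it has the $m$ attributes
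$$[z_i(t)]_r=\sin(r\varphi)\,x_i(t-r)+\cos(r\varphi)\,x_i(t-r-m),\qquad r=1,\dots,m.\tag{2}$$
The last one is $x_i(t-m)$. For even $N$ we use span $N-1$. Since every node has $m$ attributes, the algorithm of [3] can be run on them without change.

The *staggered embedding* is a delay embedding for a given chordal graph. Put $L=\lfloor (N-1)/(2h+2)\rfloor$ and $s_0=(h+1)L+1$. Node $i$ receives the lags
$$W_i=\{s:\ |s-s_0|\le(\nu(i)+1)L\}\subseteq\{1,\dots,N\}.\tag{3}$$

## 5. Theoretical Analysis

Fix $\kappa>1$ and $0<\rho<1$. Below, $c$ and $C$ denote positive constants that depend only on $(\kappa,\rho)$. We use two assumptions.

**(A0)** For all $f$ and $\tau$, $\kappa^{-1}I\preceq K(f)\preceq\kappa I$ and $\|K_\tau\|\le\kappa\rho^{|\tau|}$. Moreover, $K_{ij}\equiv0$ whenever $i\ne j$ are nonadjacent in $\mathcal G$.

**(A1)** The row spaces of $F_1,\dots,F_p$ share a nonzero vector.

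Assumption (A1) holds for all common embeddings, and whenever all nodes retain the sample at some one lag. It rules out giving the nodes widely separated stretches of time, which would suppress true and spurious blocks alike.

Define the *leakage*
$$\Lambda=\Lambda(\mathcal G,F)=\sup_{x\text{ satisfying (A0)}}\ \max_{i\neq j,\ \{i,j\}\notin\mathcal E}\|\Omega^{(ij)}\|,$$
where an empty maximum is zero. Since $\kappa^{-1}I\preceq\Omega\preceq\kappa I$, we have $\Lambda\le\kappa$. Also, $\|\Omega^{(ij)}\|$ is within a factor $\kappa$ of the largest partial canonical correlation of $z_i$ and $z_j$. If $h=0$, nonadjacent nodes lie in independent components, so $\Lambda=0$.

The supremum is unchanged if the CIG must equal $\mathcal G$. Indeed, let $A$ be the adjacency matrix and let $\alpha>0$ be small. Then $(1-\theta)K+\theta(I+\alpha A)$ satisfies (A0) and has CIG $\mathcal G$ for all but finitely many $\theta\in(0,1)$, and we may let $\theta\to0$.

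Our first lemma converts leakage into a constraint on the projections. Put $\epsilon=(1-\kappa^{-1/2})/4$ and $C_r=r\kappa^2\epsilon^{-r}$.

**Lemma 1.** *Let $k$ be an interior node of an induced path of $\mathcal G$ with endpoints $i,j$ and $r$ edges. For every embedding and all integers $a,b$,*
$$\|P_iU^aQ_kU^bP_j\|\le C_r\,\rho^{-|a|-|b|}\Lambda .$$

*Proof.* Let $w_v$, $v\in V$, be independent standard Gaussian white noises. Set $x_v=w_v$ if $v=k$ or $v$ is off the path. For any other $v$, let $v'$ be its neighbor on the path toward $k$, and set
$$x_v(t)=\epsilon\rho^{|\tau_v|}x_{v'}(t-\tau_v)+w_v(t),$$
where $\tau_i=-a$, $\tau_j=b$, and all other $\tau_v$ are zero.

Then $K=(I-B)^H(I-B)$, where $B(f)$ has the entry $\epsilon\rho^{|\tau_v|}e^{-\iota2\pi f\tau_v}$ at $(v,v')$ and zeros elsewhere. It has at most one nonzero entry per row and two per column. So $B^HB$ is constant and diagonal, $\|B\|\le2\epsilon$, and $\|K_\tau\|\le4\epsilon\rho^{|\tau|}$ for $\tau\ne0$. The eigenvalues of $K$ lie between $(1-2\epsilon)^2\ge\kappa^{-1}$ and $(1+2\epsilon)^2\le\kappa$. Thus (A0) holds.

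The nodes off the path are independent of those on it and can be ignored. Let $J\ni i$ and $J'\ni j$ be the two sides of $k$. Let $\Gamma$ be the covariance of the attributes on $J\cup J'$ given $z_k$. The two sides share only the white noise $x_k$, so
$$\Gamma^{(ij)}=\epsilon^r\rho^{|a|+|b|}\,P_iU^aQ_kU^bP_j .$$
On the other hand, $\Gamma^{-1}$ is a principal submatrix of $\Omega$, which gives $\Gamma_{JJ'}=-\Omega_{JJ}^{-1}\Omega_{JJ'}\Gamma_{J'J'}$. No edge joins $J$ to $J'$, so $\|\Omega_{JJ'}\|\le\sqrt{|J||J'|}\,\Lambda\le r\Lambda$. The other two factors have norm at most $\kappa$. ∎

The next lemma is the key step. Informally, its hypothesis places four subspaces at the corners of a rectangle. Each corner is then nearly determined by the other three, so the configuration can move only slowly under the shift.

**Lemma 2.** *Let $P_1,\dots,P_4$ be projections whose ranges lie in $\mathrm{span}(e_1,\dots,e_N)$ and share a unit vector. Suppose that, with indices modulo 4,*
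$$\|P_{i-1}U^aQ_iU^bP_{i+1}\|\le\delta\quad\text{for all } i\text{ and all } a,b\in\{-1,0,1\}.\tag{4}$$
*Then $\delta\ge1/(16(N+1)^2)$.*

*Proof.* Put $X_k=U^kP_2U^{-k}$ and $Y_k=U^kP_4U^{-k}$. Put $T_k=U^kP_1U^{-k}$ for even $k$ and $T_k=U^kP_3U^{-k}$ for odd $k$. By (4) and its transpose, each of the following moves changes a product of these projections by at most $\delta$ in norm:

- inserting or deleting an $X$ or a $Y$ between two $T$'s whose indices have opposite parity;
- inserting or deleting a $T$ between an $X$ and a $Y$, in either order.

In both moves, the index of the middle factor must be within one of the indices of its two neighbors. We write $\approx$ for one move.

Let $v_0$ be the shared unit vector, and put $v_{k+1}=T_{k+1}v_k$. Then $T_kv_k=v_k$ and $\|v_k\|\le1$. Define
$$\beta_k=\max\{\|v_k-T_kX_kv_k\|,\ \|v_k-T_kY_kv_k\|\},$$
so that $\beta_0=0$.

*Step 1: $\beta_k$ grows at most linearly.* Four moves give
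$$\begin{aligned}
T_{k+1}Y_{k+1}T_{k+1}T_k&\approx T_{k+1}Y_{k+1}T_{k+1}X_kT_k\approx T_{k+1}Y_{k+1}X_kT_k\\
&\approx T_{k+1}Y_{k+1}T_kX_kT_k\approx T_{k+1}T_kX_kT_k .
\end{aligned}$$
Applying this to $v_k$ shows that $v_{k+1}-T_{k+1}Y_{k+1}v_{k+1}$ is within $4\delta$ of $T_{k+1}(v_k-T_kX_kv_k)$. The same holds with $X$ and $Y$ exchanged. Hence
$$\beta_k\le4k\delta.\tag{5}$$

*Step 2: $v_{k+1}$ is close to $T_{k-1}v_k$.* Fix $k\ge1$. Write $g=v_k$, $X=X_k$, $Y=Y_k$, and let $T'$ be either $T_{k-1}$ or $T_{k+1}$. Put
$$\omega=\|g\|^2-\langle g,Xg\rangle-\langle g,Yg\rangle,\qquad \sigma=\langle g,XYg\rangle,\qquad \theta=\langle g,T'g\rangle .$$
Since $g=T_kg$, both $\langle g,XT'g\rangle$ and $\langle g,YT'g\rangle$ are within $\delta$ of $\theta$. The moves
$$T_kXYT_k\approx T_kXT'YT_k\approx T_kT'YT_k\approx T_kT'T_k$$
give $|\sigma-\theta|\le3\delta$. Expanding the square, we obtain
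$$\begin{aligned}
\|(I-X-Y+T')g\|^2&=\omega+2\sigma+3\theta-2\langle g,XT'g\rangle-2\langle g,YT'g\rangle\\
&\le\omega+\sigma+7\delta .
\end{aligned}$$
One more move gives
$$\omega+\sigma-\delta\le\omega+\langle g,XT_kYg\rangle=\langle g-T_kXg,\ g-T_kYg\rangle\le\beta_k^2 .$$
So both $T_{k-1}g$ and $T_{k+1}g$ lie within $(\beta_k^2+8\delta)^{1/2}$ of the same vector $(X+Y-I)g$. Therefore
$$\|v_{k+1}-T_{k-1}v_k\|\le2\beta_k+6\sqrt\delta.\tag{6}$$

*Step 3: $T_{k-1}v_k$ is close to $v_{k-1}$.* Now let $T,X,Y,v$ all carry the index $k-1$. Four moves give
$$TT_kT\approx TXT_kT\approx TXT_kYT\approx TXYT\approx TXTYT .$$
Also $\|v-TXTYv\|\le\|v-TXv\|+\|v-TYv\|\le2\beta_{k-1}$. Since $T_{k-1}v_k=TT_kTv$, it follows that
$$\|T_{k-1}v_k-v_{k-1}\|\le2\beta_{k-1}+4\delta.\tag{7}$$

*Step 4: summation.* By (5)–(7), $\|v_{k+1}-v_{k-1}\|\le16k\delta+6\sqrt\delta$. Let $M=\lceil N/2\rceil$. The vector $v_{2M}$ is supported on lags greater than $N$, so it is orthogonal to $v_0$. Summing over $k=1,3,\dots,2M-1$ gives
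$$1\le\|v_{2M}-v_0\|\le16M^2\delta+6M\sqrt\delta .$$
This forces $M\sqrt\delta\ge1/8$, and $M\le(N+1)/2$ finishes the proof. ∎

We now prove the entries of Table 1. For a common embedding with projection $P$, put $Q=I-P$ and $\eta=\|QUP\|$.

**Theorem 1 (Common attributes).**

*(i) If $h\ge1$, every common embedding satisfies $c\eta^2\le\Lambda\le C\eta^2$.*

*(ii) Every common delay embedding has $\eta=1$. Every common embedding of span $N$ has $\eta\ge\sin(\pi/(N+1))$, and for odd $N$ the folded embedding attains equality.*

*(iii) For the folded embedding, every graph, every series satisfying (A0), and all $i,j$,*
$$\Big|\,\|\Omega^{(ij)}\|-\max_f|K_{ij}(f)|\,\Big|\le CN^{-2}.\tag{8}$$

In particular, thresholding the block norms at $CN^{-2}$ returns the CIG whenever each of its edges has $\max_f|K_{ij}(f)|>2CN^{-2}$.

*Proof.* (i) The graph has an induced path with two edges, and $\|PU^{-1}QUP\|=\eta^2$. Lemma 1 gives the lower bound.

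For the upper bound, note that $\|QU^{\pm1}P\|^2=1-\sigma_{\min}^2(PU^{\pm1}P)$, with singular values taken on the range of $P$. These two compressions are square matrices and transposes of each other, so $\|QU^{-1}P\|=\eta$. Inserting $I=P+Q$ and using induction gives $\|QU^\tau P\|\le|\tau|\eta$. By (1), for any graph,
$$\|\Omega-\mathbf{PKP}\|\le\kappa\|\mathbf{QKP}\|^2\le\kappa\Big(\sum_\tau|\tau|\,\|K_\tau\|\Big)^2\eta^2\le C\eta^2.\tag{9}$$
The blocks of $\mathbf{PKP}$ vanish on missing edges, which proves (i).

(ii) In a common delay embedding with largest lag $s$, we have $QUe_s=e_{s+1}$, so $\eta=1$. In general, let $u$ be a complex unit eigenvector of $PUP$ in the range of $P$, with eigenvalue $\lambda$. Then
$$|\lambda|=|\langle u,Uu\rangle|\le\sum_s|u(s)||u(s+1)|\le\cos\frac{\pi}{N+1},$$
because the adjacency matrix of the $N$-node path has largest eigenvalue $2\cos(\pi/(N+1))$. Hence $\eta^2\ge\|QUu\|^2=1-|\lambda|^2\ge\sin^2(\pi/(N+1))$.

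For (2), put $u_r=\sin(r\varphi)e_r+\cos(r\varphi)e_{r+m}$, and note that $u_0=u_m=e_m$. For $0\le r<m$, the vector $Uu_r$ has inner product $\cos\varphi$ with $u_{r+1}$ and is orthogonal to the other members of $\{u_1,\dots,u_m\}$. So $PUP=(\cos\varphi)Z$, where $Z$ permutes this basis cyclically. Thus $\eta=\sin\varphi$.

(iii) For $\tau\ge1$,
$$PU^\tau P=(PUP)(PU^{\tau-1}P)+(PUQ)(QU^{\tau-1}P),$$
and the last term has norm at most $(\tau-1)\eta^2$. By induction, $\|PU^\tau P-(PUP)^\tau\|\le\binom{\tau}{2}\eta^2$. Also $1-\cos^\tau\varphi\le\tau\eta^2$. Hence $\|PU^\tau P-Z^\tau\|\le\tau^2\eta^2$, and transposition extends this to negative $\tau$. Together with (9), this gives
$$\Big\|\Omega-\sum_\tau K_\tau\otimes Z^{-\tau}\Big\|\le CN^{-2}.$$

The $(i,j)$ block of the sum is circulant, with norm $\max_k|K_{ij}(k/m)|$. Choose $\theta$ so that $\mathrm{Re}(e^{\iota\theta}K_{ij}(f))$ attains the value $\max_f|K_{ij}(f)|$. At that point its derivative vanishes, and its second derivative is everywhere bounded by $C$. Evaluating at the nearest point $k/m$ therefore loses at most $Cm^{-2}$. This proves (8). ∎

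**Theorem 2 (Inverse-square barrier).** *Suppose $\mathcal G$ has a chordless cycle of length $\ell\ge4$. Every embedding of span $N$ satisfying (A1) has*
$$\Lambda\ge\frac{\rho^2}{16\,C_\ell\,(N+1)^2}.$$
*If it is a delay embedding, then $\Lambda\ge\rho^2/C_\ell$, whatever the value of $N$.*

*Proof.* Label four consecutive nodes of the cycle $1,2,3,4$. For each $i$ modulo 4, the arc from $i-1$ through $i$ to $i+1$ omits the remaining labeled node. It is therefore an induced path, with fewer than $\ell$ edges. Let $\delta$ be the largest of the norms in (4). Lemma 1 gives $\delta\le C_\ell\rho^{-2}\Lambda$, and Lemma 2 gives the first claim.

For a delay embedding, each operator in (4) is a product of shifts and coordinate projections, so its norm is $0$ or $1$. Lemma 2 excludes $\delta=0$. Hence $\delta=1$. ∎

**Remark 1.** The lower bounds in Theorems 1 and 2 use Lemma 1 only with $|a|,|b|\le1$. The corresponding $K(f)$ are trigonometric polynomials of degree at most one. By the matrix Fejér–Riesz theorem, these bounds already hold within first-order vector autoregressions.

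Chordal graphs escape the barrier, at a rate set by their depth.

**Theorem 3 (Chordal graphs).** *Let $1\le h<\infty$.*

*(i) Every embedding of span $N$ satisfying (A1) has $\Lambda\ge c\,4^{-h}\rho^{2N/h}$.*

*(ii) The staggered embedding has $\Lambda\le Ce^{-cN/h}$. Under (A0), it also satisfies, for all $i,j$,*
$$\|\Omega^{(ij)}\|\ge\Big(\int_0^1|K_{ij}(f)|^2df\Big)^{1/2}-Ce^{-cN/h}.\tag{10}$$

For $N\ge h^2$, the optimal leakage thus lies between $ce^{-CN/h}$ and $Ce^{-cN/h}$, with constants independent of the graph.

*Proof.* (i) Let $b=\lceil N/h\rceil$ and $\delta=C_2\rho^{-2b}\Lambda$. Let $u$ be a unit vector given by (A1), and put
$$q_k=\max_{v\in V_k}\|Q_vU^{kb}u\|.$$
Then $q_0=0$, and $q_h=1$ because $hb\ge N$.

For $k<h$, take $v\in V_{k+1}$ with nonadjacent neighbors $i,j\in V_k$. Put $g=U^{kb}u$ and
$$y=Q_vU^bg,\qquad y_i=Q_vU^bP_ig,\qquad y_j=Q_vU^bP_jg.$$
Both $y_i$ and $y_j$ are within $q_k$ of $y$, and Lemma 1 gives $\langle y_i,y_j\rangle\le\delta$. Hence
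$$\|y_i+y_j\|^2=\|y_i-y_j\|^2+4\langle y_i,y_j\rangle\le4q_k^2+4\delta .$$
It follows that $\|y\|\le q_k+\frac12\|y_i+y_j\|\le2q_k+\sqrt\delta$. So $q_{k+1}\le2q_k+\sqrt\delta$, and $1=q_h\le2^h\sqrt\delta$. This proves (i).

(ii) Translate the lags so that $s_0=0$. Choose $\mu=\mu(\kappa,\rho)>0$ such that
$$\sum_\tau\kappa\rho^{|\tau|}(e^{\mu|\tau|}-1)\le\frac1{2\kappa}.$$
For a bounded 1-Lipschitz function $\psi$ on $\mathbb Z$, let $\Phi$ multiply the coordinate $(v,s)$ by $e^{\mu\psi(s)}$. Summing over the shifts in $\mathbf K$ gives $\|\Phi\mathbf K\Phi^{-1}-\mathbf K\|\le1/(2\kappa)$. Every coordinate projection $\Pi$ commutes with $\Phi$, so
$$\|\Phi\mathbf K\Phi^{-1}\|\le2\kappa,\qquad\|\Phi(\Pi\mathbf K\Pi)^{-1}\Phi^{-1}\|\le2\kappa.\tag{11}$$
Moreover, if $\mathbf P\tilde u=u$, then (1) gives $\Omega u=\mathbf{PK}\tilde u-\mathbf{PKQ}(\mathbf{QKQ})^{-1}\mathbf{QK}\tilde u$. Hence
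$$\|\Omega u-\mathbf{PK}\tilde u\|\le\kappa^2\|\mathbf{QK}\tilde u\|.\tag{12}$$

Fix distinct nonadjacent nodes $i,j$ with $\nu(i)\le\nu(j)$. Let $D$ be the connected component of $i$ in the subgraph induced by the nodes of level at most $\nu(i)$.

We claim that $j$ is neither in $D$ nor adjacent to $D$. Otherwise there is an induced path from $i$ to $j$ whose interior is nonempty and lies in $D$. Take an interior node of smallest level, say $k$. The whole path lies in $V_k$, and this node has two nonadjacent neighbors on it. The node then belongs to $V_{k+1}$, a contradiction.

Let $\Pi$ project onto the coordinates $(v,s)$ with $v\in D$ and $s\notin W_v$. For a unit vector $u$ supported on $\{i\}\times W_i$, put
$$\tilde u=u-(\Pi\mathbf K\Pi)^{-1}\Pi\mathbf Ku .$$
Then $\mathbf P\tilde u=u$, $\Pi\mathbf K\tilde u=0$, and $\tilde u$ is supported on $D\times\mathbb Z$. By the claim, $\mathbf K\tilde u$ vanishes at node $j$.

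The vector $\mathbf{QK}\tilde u$ vanishes at the nodes of $D$. It also vanishes at all other nodes of level at most $\nu(i)$, since they have no neighbor in $D$. By (3), it is therefore supported on $|s|>(\nu(i)+2)L$.

Take $\psi(s)=\min\{L,\max(0,|s|-(\nu(i)+1)L)\}$, so that $\Phi u=u$. By (11), $\|\Phi\tilde u\|\le5\kappa^2$ and $\|\Phi\mathbf K\tilde u\|\le10\kappa^3$. Thus $\|\mathbf{QK}\tilde u\|\le10\kappa^3e^{-\mu L}$, and (12) yields
$$\|\Omega^{(ji)}\|\le10\kappa^5e^{-\mu L}.$$
Since $L\ge N/(4h)-2$, the bound on $\Lambda$ follows.

For (10), let $u=\tilde u$ be the coordinate vector at $(j,0)$, and take $\psi(s)=\min\{L,|s|\}$. Then $\|\mathbf{QK}u\|\le2\kappa e^{-\mu L}$ by (11), so $\|\Omega u-\mathbf Ku\|\le4\kappa^3e^{-\mu L}$ by (12). By Parseval's identity, the part of $\mathbf Ku$ at node $i$ has norm $(\int_0^1|K_{ij}|^2)^{1/2}$. ∎

**Remark 2.** These results concern the block sparsity on which multi-attribute theory relies. They do not preclude extracting the CIG from a delay embedding by other means, such as using only the central rows of each block. Nor do they conflict with the simulations of [3]. There, most missing edges lie between independent communities, and those blocks vanish for every embedding.

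## 6. Numerical Example

Let $x_2,w_1,w_3$ be independent standard Gaussian white noises, and put
$$x_i(t)=\theta x_2(t-1)+w_i(t),\qquad i=1,3,$$
with $\theta\ne0$. The CIG is the path $1-2-3$. For a common embedding, put $H=\theta^2PU^{-1}QUP$. Given $z_2$, the pair $(z_1,z_3)$ has covariance
$$\begin{bmatrix}I+H&H\\H&I+H\end{bmatrix}.$$
Hence $\Omega^{(13)}=-H(I+2H)^{-1}$, and
$$\|\Omega^{(13)}\|=\frac{\theta^2\eta^2}{1+2\theta^2\eta^2}.$$
By Theorem 1(ii), folding exactly minimizes this spurious block among common embeddings of a given odd span. For the staggered embedding with $L\ge1$, we have $Q_2UP_1=0$, and the block vanishes. Table 2 evaluates these formulas.

**Table 2.** Values of $\|\Omega^{(13)}\|$ for $\theta=0.8$.

| Embedding | $N=7$ | $N=15$ | $N=31$ |
|---|---|---|---|
| Common delays [3] | 0.281 | 0.281 | 0.281 |
| Folded | 0.079 | 0.023 | 0.006 |
| Staggered | 0 | 0 | 0 |

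## 7. Conclusions

Under (A0) and (A1), we determined the order of the smallest worst-case spurious block that a linear multi-attribute embedding can achieve on each graph. Lengthening a common delay window does not change this order. Node-dependent delays make it vanish asymptotically exactly for chordal graphs, at an exponential rate governed by the depth. On all other graphs filtering is necessary, the best order is $N^{-2}$, and the sine-folded window attains it without knowledge of the graph. The exact constant in the chordal exponent, slower decay of $K_\tau$, and finite-sample guarantees for the folded embedding remain open.
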